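# Structured Quadratic Forms Without a Separation Condition: Optimal-Rate Equivalents and the SINR Loss of Low Rank Adaptive Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SINR loss of a Low Rank (LR) adaptive filter involves a *structured* quadratic form, in which the estimated projector appears twice. Combernoux, Pascal, Ginolhac and Lesturgie studied this form for a fixed number of bounded, well separated spikes. We derive a deterministic equivalent for every LR Gaussian disturbance in white noise. The rank may be proportional to the dimension and may be overestimated by the filter. The interference powers are arbitrary, and neither separation nor regularity of the spectrum is assumed. With $K$ secondary data, the error is at most $K^{-1/3+\varepsilon}$ uniformly over this class, and the exponent $1/3$ is optimal. The equivalent contains a term that is missing from the earlier formula. We deduce the SINR loss of every steering vector at the same rate, and a closed form that extends the $1-r/K$ rule to targets close to strong jammers.

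## I. Introduction

An adaptive filter of size $m$ built on the inverse Sample Covariance Matrix (SCM) needs about $2m$ secondary data [2]. When the interference has rank $r$, one can instead project out the $r$ leading sample eigenvectors. For strong interference orthogonal to the target, the loss in Signal to Interference plus Noise Ratio (SINR) is then about $1-r/K$ [3], [4]. Other targets require the *structured* Quadratic Form (QF) $s_1^H\hat\Pi^\perp B\hat\Pi^\perp s_2$, where $\hat\Pi^\perp$ is the estimated projector.

Proposition 1 of [1] states a limit for this form when $m/K$ converges, $r$ is fixed, and the spikes are bounded and satisfy a separation condition. That limit lacks a term (Section IV-A). The correct fixed-rank answer can be read from later computations of weighted eigenvector overlaps [7], [8]. For bounded rank, *simple* QFs, with one projector, are understood in great detail, including near the phase transition [9]–[11].

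The closest work beyond bounded rank is that of Green and Romanov [12]. They find the limit for $s_1=s_2$ and $B$ equal to the covariance matrix, with a proportional number of components. They allow non-Gaussian data and a colored background. However, they need a bounded population spectrum with a limit, regular edges and finitely many outliers, and they give no rate. Rates are known for eigenvector overlaps with regular spectra and no spikes [13], for two resolvents at a fixed distance from the spectrum [14], and for analytic spectral filters [15]. These do not cover a projector whose cut falls at an irregular point of an unbounded spectrum.

For the Gaussian model of [1], this paper removes all conditions on the interference powers, allows proportional rank, and determines the optimal uniform rate. The key observation is that the sample eigenvalues just below the cut are always at least as dense as those at the edge of a white Wishart matrix. This fact replaces both separation and regularity.

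Two techniques are borrowed. Monotonicity of gaps is known for Dyson Brownian motion [16]–[18], and we adapt it to singular values; see [19] for monotonicity of the singular values themselves. Our auxiliary trace estimate adds rank-one terms while moving the spectral parameter, as in [15], [20] and in the method of characteristics [21], [22].

Section II gives the model and Section III the tools. Section IV states the results, and Section V applies them to strong jammers. The main proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is a coordinate vector. The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the number $\delta$ below. An event holds *with overwhelming probability* (w.o.p.) if, for every $L$, its probability exceeds $1-K^{-L}$ for large $K$. We write $X\prec x$, or $X=O_\prec(x)$, if $|X|\le K^\varepsilon x$ w.o.p. for every $\varepsilon>0$. The threshold on $K$ never depends on the covariance matrix or on the deterministic vectors and matrices involved.

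## II. Problem Statement

### A. Data model

The secondary data $x_k=c_k+n_k\in\mathbb C^m$, $k\le K$, have independent components $c_k\sim\mathcal{CN}(0,R_c)$ and $n_k\sim\mathcal{CN}(0,I)$, with $\operatorname{rank}R_c\le r$. Their covariance matrix is
$$R=I+R_c=\sum_{i=1}^m\lambda_iu_iu_i^H,\qquad \lambda_1\ge\dots\ge\lambda_r\ge\lambda_{r+1}=\dots=\lambda_m=1 .$$
The only further assumption concerns the dimensions.

**(As)** For a fixed $\delta\in(0,1)$, we have $\delta\le m/K\le1/\delta$ and $1\le r\le(1-\delta)\min(m,K)$.

### B. Adaptive filter and SINR loss

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ and $\hat u_k$ be the eigenvalues and eigenvectors of the SCM $\hat R=K^{-1}\sum_kx_kx_k^H$, and set
$$\hat\Pi^\perp=\sum_{k>r}\hat u_k\hat u_k^H.\tag{1}$$
For a steering vector $a\ne0$, the LR filter $\hat\Pi^\perp a$ has SINR loss
$$\hat\rho=\frac{(a^H\hat\Pi^\perp a)^2}{(a^H\hat\Pi^\perp R\hat\Pi^\perp a)(a^HR^{-1}a)}.\tag{2}$$

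## III. Random Matrix Theory Tools

### A. Preliminaries

We use four standard facts.

**(F1)** [23] Let $t_i=1/\lambda_i$. For $\Im z>0$, the equation
$$z=-\frac1b+\frac1K\sum_{i=1}^m\beta_i,\qquad\beta_i=\frac1{t_i+b},\tag{3}$$
has a unique solution with $\Im b>0$. It equals $b(z)=\int(x-z)^{-1}d\mu(x)$ for a probability measure $\mu$ on $[0,\infty)$, and so extends to $\mathbb C\setminus[0,\infty)$. Repeat each $\lambda_i$ $n$ times and replace $K$ by $nK$. As $n\to\infty$, the spectral distribution of the normalized $nK\times nK$ Gram matrix of the data tends almost surely (a.s.) to $\mu$.

**(F2)** [24, Thm. 2.10] Let $Z$ be $n_1\times n_2$ with iid $\mathcal{CN}(0,1/K)$ entries, where $n_1,n_2\asymp K$, and let $n=\min(n_1,n_2)$. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $Z^HZ$. Let $\gamma_j$ be the corresponding Marčenko–Pastur quantiles and $\gamma_0$ the upper edge, so that $\gamma_0-\gamma_j\asymp(j/K)^{2/3}$. Then $|\ell_j-\gamma_j|\prec K^{-2/3}$ for $j\le n/2$. If $n_1/n_2$ stays away from 1, this holds for all $j\le n$, and $\ell_n\gtrsim1$ w.o.p.

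**(F3)** Let $y\sim\mathcal{CN}(0,I_K/K)$ and let $A$ be deterministic. The $L^k$ norms of $y^HAy-\operatorname{tr}A/K$ and of $\|Ay\|$ are at most $C_k\|A\|_F/K$ and $C_k\|A\|_F/\sqrt K$, respectively.

**(F4)** [25] Let the real and imaginary parts of the entries of an $m\times K$ matrix follow independent standard Brownian motions. If its $\min(m,K)$ singular values start distinct and positive, they remain so, and they solve
$$d\sigma_i=dB_i+\Big[\frac{\nu}{\sigma_i}+\sum_{j\ne i}\Big(\frac1{\sigma_i-\sigma_j}+\frac1{\sigma_i+\sigma_j}\Big)\Big]dt.\tag{4}$$
Here $\nu=|m-K|+\frac12$ and the $B_i$ are independent Brownian motions.

### B. Deterministic quantities

Define the deterministic cut
$$x_*=\inf\{x:\mu((x,\infty))\le r/K\}.\tag{5}$$
Let $\langle\cdot\rangle$ be the uniform average over the circle $\Gamma=\{|z|=x_*\}$, and $\langle\!\langle\cdot\rangle\!\rangle$ the average over $(z,z')\in\Gamma^2$. A prime on a function of $z$ means evaluation at $z'$. Set
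$$p_i=\langle\beta_i\rangle,\qquad S_{ij}=\frac1K\Big\langle\!\!\Big\langle\frac{b-b'}{z-z'}\,\beta_i\beta_i'\beta_j\beta_j'\Big\rangle\!\!\Big\rangle.\tag{6}$$
The circle meets the support of $\mu$, but these integrals converge absolutely (Appendix B). Finally, let
$$\bar\Pi=\sum_i\frac{p_i}{\lambda_i}u_iu_i^H,\qquad\mathcal S[B]=\sum_{i,j}\frac{S_{ij}}{\lambda_i\lambda_j}(u_j^HBu_j)\,u_iu_i^H.\tag{7}$$

### C. Known limits of simple quadratic forms

In the regime of [1], $m/K\to c\in(0,\infty)$, while $r$ and the numbers $\omega_i=\lambda_i-1>\sqrt c$, $i\le r$, are fixed. Then [5], [6]
$$u_i^H\hat\Pi^\perp u_i\xrightarrow{\text{a.s.}}1-\chi_i,\qquad\chi_i=\frac{1-c\omega_i^{-2}}{1+c\omega_i^{-1}}\ \ (i\le r),\qquad\chi_i=0\ \ (i>r).\tag{8}$$

## IV. New Convergence Results

### A. Convergence of structured quadratic forms

Write $\|s\|_R=\|R^{-1/2}s\|$ and $\|B\|_R=\|R^{-1/2}BR^{-1/2}\|$. These never exceed the usual norms, and $\|R\|_R=1$ however strong the interference is.

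***Proposition 1:*** Under (As), for all deterministic $s_1,s_2\in\mathbb C^m$ and $B\in\mathbb C^{m\times m}$,
$$s_1^H(\hat\Pi^\perp-\bar\Pi)s_2\prec K^{-1/3}\|s_1\|_R\|s_2\|_R,\tag{9}$$
$$s_1^H\big(\hat\Pi^\perp B\hat\Pi^\perp-\bar\Pi B\bar\Pi-\mathcal S[B]\big)s_2\prec K^{-1/3}\|s_1\|_R\|B\|_R\|s_2\|_R.\tag{10}$$

*Proof:* See Appendices A–G. ∎

When the three norms are bounded, the Borel–Cantelli lemma gives a.s. convergence along any sequence satisfying (As). In the regime of [1], the result takes the following form.

***Corollary 1:*** In the regime of Section III-C, let $s_1,s_2,B$ be bounded and let $\Pi_0=I-\sum_{i\le r}\chi_iu_iu_i^H$. Then
$$s_1^H\Big(\hat\Pi^\perp B\hat\Pi^\perp-\Pi_0B\Pi_0-\frac{\operatorname{tr}B}m\sum_{i\le r}\chi_i(1-\chi_i)u_iu_i^H\Big)s_2\xrightarrow{\text{a.s.}}0.\tag{11}$$

*Proof:* By (8) and (9), $\|\bar\Pi-\Pi_0\|\to0$. Comparing (9) with (10) for $s_1=s_2=u_i$ and $B=u_ju_j^H$ gives $\max|S_{ij}|\to0$. Since $S_{ij}=S_{im}$ for $j>r$, the $i$-th coefficient of $\mathcal S[B]$ is $S_{im}\operatorname{tr}B/\lambda_i+o(1)$. Taking $B=I$ and using $(\hat\Pi^\perp)^2=\hat\Pi^\perp$ gives $mS_{im}/\lambda_i\to\chi_i(1-\chi_i)$. ∎

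The trace term is absent from [1, Prop. 1]. It cannot be dropped: for $B=I$ and $s_1=s_2=u_1$, the limit is $1-\chi_1$ by (8), and not $(1-\chi_1)^2$.

### B. Convergence of the SINR loss

Let $\alpha_i=|u_i^Ha|^2/(\lambda_i\,a^HR^{-1}a)$, so that $\sum_i\alpha_i=1$. Subtracting (3) at $z'$ from (3) at $z$ shows that
$$q_i:=p_i^2+\sum_jS_{ij}=\Big\langle\!\!\Big\langle\frac{b-b'}{(z-z')\,bb'}\,\beta_i\beta_i'\Big\rangle\!\!\Big\rangle.\tag{12}$$

***Proposition 2:*** Under (As), for every deterministic $a\neq0$,
$$\hat\rho=\frac{(\sum_i\alpha_ip_i)^2}{\sum_i\alpha_iq_i}+O_\prec(K^{-1/3}).\tag{13}$$

*Proof:* Normalize $\|a\|_R=1$. By Proposition 1, the forms $a^H\hat\Pi^\perp a$ and $a^H\hat\Pi^\perp R\hat\Pi^\perp a$ equal $\sum\alpha_ip_i$ and $\sum\alpha_iq_i$ up to $O_\prec(K^{-1/3})$. The second form is at least the square of the first, because $\hat\rho\le1$. It therefore suffices to show that $p_i\gtrsim1$, which is done in Appendix B. ∎

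### C. Optimality of the rate

***Proposition 3:*** Fix $\varepsilon\in(0,1/3)$. Let $r=1$, $K=4(m-1)$, $1/\lambda_1=2/3+K^{-1/3+\varepsilon}$ and $a=u_1$. Then, in distribution,
$$K^{1/3+2\varepsilon}(1-u_1^H\hat\Pi^\perp u_1)\to\tfrac8{27}E,\qquad K^{1/3+2\varepsilon}(1-\hat\rho)\to\tfrac{16}{81}E,$$
where $E$ is a standard exponential variable.

*Proof:* See Appendix H. ∎

The limits are not constant. Hence no deterministic equivalent can improve the exponent $1/3$ in (9), (10) or (13). The example is a complex counterpart of the chi-squared law for non-outlier eigenvectors in [9].

## V. Application to Strong Jammers

***Corollary 2:*** Assume (As) and let $\lambda_r\to\infty$ at any speed as $K\to\infty$. Set $g=(m-r)/(K-r)$ and $\alpha=\sum_{i\le r}\alpha_i$. For every sequence of steering vectors,
$$\hat\rho-\Big(1-\frac rK\Big)\frac{(1-\alpha+\alpha g)^2}{1-\alpha+\alpha g(1+g)}\xrightarrow{\text{a.s.}}0.\tag{14}$$

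*Proof:* It suffices to evaluate $p_i$ and $q_i$ along subsequences on which $r/K\to\varrho$ and on which $g$ and $x_*$ converge. Put $\zeta=-1/b$ and $w=z/(1-\varrho)$. In the limit, (3) becomes the Marčenko–Pastur equation $w=\zeta+g\zeta/(\zeta-1)$.

Thus $\mu$ tends vaguely to a compactly supported measure of mass $1-\varrho$. Since $\mu([0,x_*])\ge1-r/K$, this support lies in the closed limiting disc. Moreover, $\beta_i\to-\zeta$ uniformly in $i\le r$, and $\beta_i\to\zeta/(\zeta-1)$ for $i>r$.

Bounds (19)–(21) justify passing to the limit in the integrals. Outside the disc, the limiting $\zeta$ is analytic and locally $1/2$-Hölder up to the boundary, and $|\zeta-1|\ge\sqrt g$. We may therefore enlarge the circles and read off constant Laurent coefficients. We have
$$\zeta=w-g-\frac gw+O(w^{-2}),\qquad\frac{b-b'}{(z-z')bb'}=\frac1{1-\varrho}\Big(1+\frac g{ww'}+\cdots\Big).$$
The omitted monomials are $w^{-j}w'^{-k}$ with $j,k\ge1$ and $j+k\ge3$. So $(p_i,q_i)$ tends to $(g,\,g(1+g)/(1-\varrho))$ for $i\le r$, and to $(1,\,1/(1-\varrho))$ for $i>r$. Now apply (13). ∎

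For $\alpha=0$, (14) is the classical rule $1-r/K$. A target inside the jammer subspace loses a further factor $g/(1+g)$. If $\lambda_1=\dots=\lambda_r=\lambda$ and $a$ makes an angle $\vartheta$ with that subspace, then $\alpha=1/(1+\lambda\tan^2\vartheta)$. The performance break thus occurs at angles of order $\lambda^{-1/2}$.

## VI. Conclusion

Structured QFs and the LR SINR loss have deterministic equivalents that hold uniformly over all interference of rank at most $r$, and the optimal uniform exponent is $1/3$. The proof uses Gaussian data, a white noise floor and comparable $m$ and $K$. Other models are not treated here.

## VII. Appendix

We first bound the eigenvalue spacings below the cut (A) and deduce deterministic estimates (B). We then control the trace of the resolvent (C), locate the cut (D), and estimate products of resolvents (E). Integration gives Proposition 1 entrywise (F), and phase invariance gives the general case (G). Part H proves Proposition 3.

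We work in the basis $(u_i)$. Let $T=R^{-1}$ and write $\hat R=R^{1/2}WR^{1/2}$ with $W=YY^H$. The matrix $Y$ has independent rows $y_i^H$, with $y_i\sim\mathcal{CN}(0,I_K/K)$. The Gram matrix $H=\sum_i\lambda_iy_iy_i^H$ has the same nonzero eigenvalues as $\hat R$.

Fix $\tau\in(0,1/10)$ and put $\eta_*=K^{-2/3+\tau}$. The random estimates below hold simultaneously in the spectral parameters by a net argument, since all Lipschitz constants are w.o.p. polynomial in $K$.

### A. Spacings below the cut

***Proposition 4:*** For $1\le j\le\delta^2K/2$, we have $\hat\lambda_{r+j}\asymp1$ w.o.p. and
$$\hat\lambda_{r+1}-\hat\lambda_{r+j}\le C(j/K)^{2/3}+O_\prec(K^{-2/3}).\tag{15}$$
Moreover, $x_*\asymp1$ and
$$\mu([x_*-s,\infty))\ge r/K+s^{3/2}/C\qquad(0<s\le x_*).\tag{16}$$

*Proof:* The data matrix divided by $\sqrt K$ is $A+Z$, where $\operatorname{rank}A\le r$ and $Z$ is independent white noise. Hence $\hat\lambda_{r+1}\le\|Z\|^2$. Also $H\succeq\sum_{i\le r+j}y_iy_i^H$, and $r+j\le(1-\delta/2)n$ with $n=\min(m,K)$. So (F2) gives $\hat\lambda_{r+j}\asymp1$.

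Condition on $A$. The singular values of $A+Z$ are given by (4) at time $1/(2K)$. Use the coordinates $g_i=\sigma_i-\sigma_{i+1}$ for $i<n$, and $g_n=\sigma_n$. The drift of $g_i$, $i<n$, is
$$\frac2{g_i}-g_i\Big[\frac\nu{\sigma_i\sigma_{i+1}}+\sum_{k\ne i,i+1}\sum_\pm\frac1{(\sigma_i\pm\sigma_k)(\sigma_{i+1}\pm\sigma_k)}\Big].$$
The drift of $g_n$ is
$$\frac\nu{g_n}-\sum_{k<n}\frac{2g_n}{(\sigma_k-\sigma_n)(\sigma_k+\sigma_n)}.$$
Each denominator is a product of positive combinations of the $g_k$. The drift of each coordinate is therefore nondecreasing in all the other coordinates.

Drive two solutions by the same Brownian motions. By the mean value formula, the difference $h$ of their coordinate vectors solves $\dot h=J(t)h$, where $J$ is continuous and has nonnegative off-diagonal entries. Thus $h(0)\ge0$ implies $h(t)\ge0$. So $\sigma_{r+1}-\sigma_{r+j}$ is stochastically nondecreasing in the initial coordinates. By continuity of singular values, this remains true when some initial coordinates vanish.

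Now add $L$ to the first $r$ singular values of $A$. This increases $g_r$ only. Work in the singular bases of $A$ and let $L\to\infty$. Block elimination, with factors tending to the identity, shows that the last $n-r$ singular values of $A+Z$ tend to those of the $(m-r)\times(K-r)$ lower block of $Z$.

Hence $\sigma_{r+1}-\sigma_{r+j}$ is stochastically dominated by $\sqrt{\ell_1}-\sqrt{\ell_j}$, computed for that block. Together with (F2), this gives (15).

Finally, let $\gamma(u)=\inf\{x:\mu((x,\infty))\le u\}$. The replicated models of (F1) satisfy (As), and their empirical quantiles converge to $\gamma$ at its continuity points. Apply the bounds just proved to these models and use the right continuity of $\gamma$. We get $x_*=\gamma(r/K)\asymp1$ and
$$x_*-\gamma(r/K+u)\le Cu^{2/3}\qquad(0<u<\delta^2/2).$$
Since $\mu([\gamma(u),\infty))\ge u$, (16) follows. ∎

### B. Deterministic estimates

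Let $x_*/4\le|z|\le3x_*$. The imaginary part of (3) gives $K^{-1}\sum|b\beta_i|^2\le1$. Since $1+zb=K^{-1}\sum b\beta_i$, the Cauchy–Schwarz inequality yields
$$|1+zb|\le\sqrt{m/K},\qquad\Big|1+zb-\frac{m-r}K\frac b{1+b}\Big|\le\sqrt{r/K}\le\sqrt{1-\delta}.$$
The first inequality bounds $|b|$ above, and the second bounds it below. So
$$|b|\asymp1,\qquad K^{-1}\sum_i|\beta_i|^2\lesssim1.\tag{17}$$

Define $\eta=\operatorname{dist}(z,[0,\infty))$ and $v=\eta\int|x-z|^{-2}d\mu(x)$. If $\Re z\ge0$, then $\eta=|\Im z|$ and $v=|\Im b|$. If $\Re z<0$, then $\eta\asymp v\asymp1$ and $\Re b>0$. In both cases $|\beta_i|\lesssim1/v$.

By (5) and (16), $\mu([x_*-s,x_*])\gtrsim s^{3/2}$. Taking $s\asymp|z-x_*|$ gives
$$v\gtrsim\eta\,|z-x_*|^{-1/2}.\tag{18}$$
On $\Gamma$ we have $\eta\asymp|z-x_*|$, and therefore
$$|\beta_i|\lesssim1/v\lesssim\eta^{-1/2}.\tag{19}$$

For $z,z'\in\Gamma$, let $\eta_-$ and $\eta_+$ be the smaller and the larger of $\eta,\eta'$. Then $\eta_+-\eta_-\le|z-z'|\lesssim\eta_+$. Put $\kappa=\eta_-^{-1/2}\eta_+^{-1}$. For a diagonal matrix $D$ with $\|D\|\le1$, we claim that
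$$M_i:=\beta_i\beta_i'\Big(D_{ii}+\frac{b-b'}{z-z'}\frac1K\sum_jD_{jj}\beta_j\beta_j'\Big)\quad\text{satisfies}\quad|M_i|\lesssim\kappa.\tag{20}$$

Indeed, the normalized sum is bounded by (17). If $\eta_+\le2\eta_-$, use (19) and the Cauchy–Schwarz bound $|b-b'|/|z-z'|\le\sqrt{vv'/(\eta\eta')}$. Otherwise, use (19), the identity $\beta_i\beta_i'(b-b')=\beta_i'-\beta_i$, and $|z-z'|\ge\eta_+/2$.

Averaging $\kappa$ over $z'$ gives
$$\langle\kappa\rangle\lesssim\eta^{-1/2}\log(C/\eta).\tag{21}$$
In particular, the integrals in (6) converge absolutely.

It remains to prove that $p_i\gtrsim1$. The function $-1/(z+\lambda_izb)$ is the Stieltjes transform of a probability measure $\nu_i$ on $[0,\infty)$, so $\beta_i=\lambda_i\int\frac z{z-x}d\nu_i(x)$. On $\Gamma$,
$$\Re\frac z{z-x}=\frac12+\frac12\,\frac{x_*^2-x^2}{|z-x|^2},\tag{22}$$
and the last fraction is a Poisson kernel up to sign. Hence $p_i\ge\lambda_i\nu_i([0,x_*))$.

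By (17), $-\Im\beta_i=|\beta_i|^2\Im b\gtrsim\Im b$ for $\Im z>0$. Stieltjes inversion gives $\lambda_i\nu_i\gtrsim\mu$ on $(x_*/2,x_*)$. Since $b$ is bounded, $\mu$ has no atom at the endpoints. This interval thus has $\mu$-mass $\gtrsim1$, and $p_i\gtrsim1$.

### C. Trace of the resolvent

***Proposition 5:*** Let $\hat b=K^{-1}\operatorname{tr}(H-z)^{-1}$. If $x_*/2\le|z|\le2x_*$ and $K\eta v\ge K^\tau$, then $\hat b-b\prec1/(K\eta)$.

*Proof:* We first take $\Im z>0$ and $x_*/4\le|z|\le3x_*$, and prove the claim with $\eta,v$ read as $\Im z,\Im b$. By conjugation, this settles the case $\Re z\ge0$.

Define
$$H_i=\sum_{k\le i}\lambda_ky_ky_k^H,\qquad z_i=-\frac1b+\frac1K\sum_{k\le i}\beta_k,\qquad G_i=(H_i-z_i)^{-1},$$
and $d_i=\operatorname{tr}G_i-Kb$. Then $d_0=0$ and $d_m=K(\hat b-b)$. The numbers $\eta_i=\Im z_i$ decrease from $\eta_0\lesssim1$ to $\eta$, with
$$\eta_{i-1}=(1+\theta_i)\eta_i,\qquad\theta_i=\frac{v|\beta_i|^2}{K\eta_i}\le K^{-\tau}.$$
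Comparison with integrals gives $\sum_i\theta_i\lesssim\log K$, and $\sum_{k\le i}\theta_k\eta_k^{-l}\lesssim\eta_i^{-l}$ for $l=1,2$.

*One step.* Suppose that $\eta_{i-1}|d_{i-1}|\le K^{\tau/4}$. Write $\beta=\beta_i$ and set
$$A=(H_{i-1}-z_i)^{-1},\quad g=\frac{\operatorname{tr}A}K-b,\quad\sigma=\frac{\operatorname{tr}A^2}K,\quad\zeta_l=y_i^HA^ly_i-\frac{\operatorname{tr}A^l}K.$$
Since $|z_i-z_{i-1}|\le1/(Kv)\le K^{-\tau}\eta$, we have
$$\|A\|_F^2\lesssim\|G_{i-1}\|_F^2=\Im\operatorname{tr}G_{i-1}/\eta_{i-1}\lesssim Kv/\eta_i.$$
Thus $|\beta\sigma|\lesssim1/\eta_i$. Two applications of the resolvent identity give
$$\operatorname{tr}A-\operatorname{tr}G_{i-1}=\beta\sigma+O(\theta_i/\eta_i).$$
Consequently $Kg=d_{i-1}+O(1/\eta_i)$, so $|g|\le K^{-\tau/2}v$ and $|\beta g|\le\sqrt{\theta_i}$. It follows that
$$|\beta^2\sigma|\le|\beta|^2\,\Im(b+g)/\eta_i\le(1+K^{-\tau/2})K\theta_i.$$

By (F3), conditionally on the previous rows, $\beta\zeta_1$ and $\eta_i\beta\zeta_2$ are centered and have $L^k$ norms at most $C_k\sqrt{\theta_i}$. The Sherman–Morrison formula reads
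$$\operatorname{tr}G_i-\operatorname{tr}A=-\frac{\beta(\sigma+\zeta_2)}{1+\beta(g+\zeta_1)}.$$
Expand the denominator to first order. The terms $\beta\sigma$ cancel, and we obtain
$$d_i-d_{i-1}=\frac{\beta^2\sigma}Kd_{i-1}+(\beta^2\sigma\zeta_1-\beta\zeta_2)+O_\prec(\theta_i/\eta_i).$$

*Summation.* Stop at the first $i$ with $\eta_i|d_i|>K^{\tau/4}$. The middle terms are martingale differences with $L^k$ norms at most $C_k\sqrt{\theta_i}/\eta_i$. By Burkholder's inequality, their stopped sum up to step $i$ is $O_\prec(1/\eta_i)$.

Fix $\varepsilon<\tau/4$. W.o.p., up to and including the stopping index,
$$|d_i|\le U_i+K^\varepsilon/\eta_i,\qquad U_i=(1+K^{-\tau/2})\sum_{k\le i}\theta_k|d_{k-1}|.$$
Using $\eta_{i-1}=(1+\theta_i)\eta_i$, we deduce
$$\eta_iU_i\le(1+K^{-\tau/2}\theta_i)\,\eta_{i-1}U_{i-1}+2K^\varepsilon\theta_i.$$
Hence $\eta_i|d_i|\lesssim K^\varepsilon\log K$. So the process never stops, and the claim follows.

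*The case $\Re z<0$.* Here $|\Im b|\asymp|\Im z|$, so the first part applies whenever $|\Im z|\ge K^{-1/2+\varepsilon}$, for any $\varepsilon>0$. Also $|\hat b-b|\lesssim1$ always. Therefore $|\Im z|^2|\hat b-b|\prec1/K$, which suffices when $|\Im z|\ge x_*/10$. For the remaining points, apply the maximum principle to $(z+3x_*)^2(z+x_*/4)^2(\hat b-b)$ on the disc with diameter $[-3x_*,-x_*/4]$. ∎

### D. Location of the cut

***Proposition 6:*** W.o.p., $|\hat\lambda_{r+1}-x_*|\le\eta_*$.

*Proof:* Let $|x_0-x_*|\le\eta_*$, $N=\lceil\eta_*^{-1}\log^2K\rceil$, and $z_k=x_0e^{\mathrm i\pi(2k+1)/N}$. Consider
$$f(x)=1-\frac1{1+(x/x_0)^N}=1-\frac1N\sum_{k=0}^{N-1}\frac{z_k}{z_k-x}.$$
On $[0,\infty)$ we have $0\le f\le1$, and $f(x)=\mathbb 1_{x>x_0}+o(1/K)$ when $|x-x_0|\ge\eta_*/4$.

At the poles, $\eta\gtrsim1/N$ and $|z_k-x_*|\lesssim\eta+\eta_*$. So (18) gives $K\eta v\gtrsim K^{3\tau/2}/\log^4K$. Proposition 5 and the bound $N^{-1}\sum_k1/\eta(z_k)\lesssim\log K$ yield
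$$\operatorname{tr}f(H)=K\int f\,d\mu+O_\prec(1).$$

Take $x_0=x_*-3\eta_*/4$. By (16), at least $r+K^{3\tau/2}/C-O_\prec(1)$ eigenvalues exceed $x_*-\eta_*$. This gives the lower bound.

Take $x_0=x_*+\eta_*/4$. By (5), at most $r+O_\prec(1)$ eigenvalues exceed $x_*+\eta_*/2$. Thus $\hat\lambda_{r+j}\le x_*+\eta_*/2$ for $j=\lceil K^\tau\rceil$. By (15), $\hat\lambda_{r+1}-\hat\lambda_{r+j}\le\eta_*/2$, which gives the upper bound. ∎

### E. Whitened resolvents

By (F2), w.o.p. $\|Y\|\lesssim1$ and the first $r$ rows of $Y$ have smallest singular value $\gtrsim1$. Splitting a vector $w=(w_1,w_2)$ after coordinate $r$, we get $\|w_1\|\lesssim\|Y^Hw\|+\|w_2\|$. Since $t_i=1$ for $i>r$, all eigenvalues of $T+W$ are $\asymp1$. This is the reason why the interference powers need no bound.

The vectors $f_k=R^{1/2}\hat u_k$ satisfy $f_k^H(T+W)f_l=(1+\hat\lambda_k)\mathbb 1_{k=l}$. Hence, for any scalars $h_k$,
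$$\Big\|\sum_kh_kf_k\Big\|^2\asymp\sum_k(1+\hat\lambda_k)|h_k|^2,\qquad\Big\|\sum_kh_kf_kf_k^H\Big\|\lesssim\max_k(1+\hat\lambda_k)|h_k|.\tag{23}$$
Define
$$P=R^{1/2}\hat\Pi^\perp R^{1/2}=\sum_{k>r}f_kf_k^H,\qquad Q=(T-W/z)^{-1}=\sum_k\frac z{z-\hat\lambda_k}f_kf_k^H.$$
Then $\|P\|\lesssim1$. For $z$ in $\Gamma_*=\{z\in\Gamma:\eta\ge\eta_*\}$,
$$\|Qw\|^2\asymp\sum_k\frac{1+\hat\lambda_k}{|\hat\lambda_k-z|^2}|f_k^Hw|^2.\tag{24}$$

Let $\psi=(K\eta v)^{-1/2}\lesssim K^{-1/2}\eta^{-3/4}\le K^{-3\tau/4}$. A superscript $(i)$ denotes the model with row $i$ removed, and $Q^{(i)}$ is padded with zeros. By interlacing, removing one or two rows changes $\hat b$ by $O(1/(K\eta))$. Proposition 5 thus holds for these minors too, and $\|(H^{(i)}-z)^{-1}\|_F^2\prec Kv/\eta$.

Schur's formula and (F3) give
$$1/Q_{ii}=t_i+y_i^H(H^{(i)}-z)^{-1}y_i=1/\beta_i+O_\prec(v\psi).$$
We obtain
$$Q_{ii}-\beta_i\prec|\beta_i|^2v\psi\lesssim|\beta_i|\psi,\quad\|Q\|\prec\frac1\eta,\quad\|Qe_i\|^2\prec\frac1{v\eta},\quad\|Q\|_F^2\prec\frac{Kv}\eta.\tag{25}$$
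The second bound follows from (23), and it implies the last two when $\Re z<0$. When $\Re z\ge0$, the sum in (24) with $w=e_i$ equals $-\Im[(1+z)Q_{ii}/z]/\Im z$, which gives the third bound. Summing (24) over a basis gives $\|Q\|_F^2\lesssim K+\|(H-z)^{-1}\|_F^2$, and hence the fourth. The same bounds hold for $Q^{(l)}$, with $i\neq l$.

The matrix $V_i=Q^{(i)}Y/z$ is independent of $y_i$. With $\xi_i=V_iy_i$, block inversion gives
$$Q=Q^{(i)}+Q_{ii}\,(e_i+\xi_i(z))(e_i+\xi_i(\bar z))^H.\tag{26}$$
By (F3) and (25), $\|e_i+\xi_i\|\prec\sqrt{v/\eta}$, and $Q_{il}/Q_{ii}\prec\psi$ for $l\ne i$.

***Proposition 7:*** Let $D$ be deterministic and diagonal with $\|D\|\le1$. For distinct $z,z'\in\Gamma_*$ and all $i,l$,
$$(QDQ')_{il}-\mathbb 1_{i=l}M_i\prec\mathcal E:=\frac{K^{-1/2}\eta_-^{-5/4}}{|z-z'|},\qquad(QDQ')_{il}\prec\kappa,\tag{27}$$
$$\|QDQ'e_l\|\prec\sqrt{v/\eta}\,\big(\eta'^{-3/2}+\kappa\big).\tag{28}$$

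*Proof:* Note that $(\psi+\psi')\kappa\lesssim\mathcal E$. For each pair $(i,l)$, it suffices to prove the first bound in (27). Indeed, $\mathcal E\lesssim\kappa$ when $\eta_+>2\eta_-$. In the other case, the second bound follows from Cauchy–Schwarz and (25).

*Diagonal entries.* By (26),
$$(QDQ')_{ii}=Q_{ii}Q_{ii}'\big(D_{ii}+y_i^HV_i(\bar z)^HDV_i(z')y_i\big).$$
The resolvent identity gives $V_i(z')V_i(\bar z)^H=(Q'^{(i)}-Q^{(i)})/(z-z')$. By (17) and (25),
$$K^{-1}\operatorname{tr}DQ^{(i)}=K^{-1}\sum_jD_{jj}\beta_j+O_\prec(v\psi),$$
where the missing term $j=i$ is $O(1/(Kv))=O(v\psi)$. This determines the conditional mean of the form in $y_i$.

For its fluctuation, apply (F3), with the spectral norm on the factor having the larger $\eta$ and the Frobenius norm on the other. The result is $O_\prec((v\psi+v'\psi')/\eta_+)$. The bracket therefore equals
$$\frac{M_i}{\beta_i\beta_i'}+O_\prec\Big(\frac{v\psi+v'\psi'}{|z-z'|}\Big).$$
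Multiply by $Q_{ii}Q_{ii}'=\beta_i\beta_i'(1+O_\prec(\psi+\psi'))$. By (19) and (20), the total error is $O_\prec(\mathcal E)$.

*Off-diagonal entries.* Taking adjoints if necessary, assume $\eta\ge\eta'$. By (26),
$$(QDQ')_{il}=Q_{ii}\,y_i^HV_i(\bar z)^HDQ'^{(i)}e_l+(QDQ')_{ii}\,Q_{il}'/Q_{ii}'.$$
By (F3) and (25), the first term is $O_\prec(\psi'/(v\eta))=O_\prec(\psi'\kappa)$. The second is also $O_\prec(\psi'\kappa)$.

*Norm bound.* Again by (26),
$$QDQ'e_l=Q_{ll}'\,Q^{(l)}DV_l(z')y_l+(e_l+\xi_l(z))(QDQ')_{ll}.$$
The first term has norm $\prec v'^{-1}K^{-1/2}\|Q^{(l)}\|_F/\eta'\prec\sqrt{v/\eta}\,\eta'^{-3/2}$. The second has norm $\prec\sqrt{v/\eta}\,\kappa$. ∎

### F. From resolvents to the projector

Let $\langle X\rangle_*=\langle X\mathbb 1_{\Gamma_*}\rangle$ and $F=\langle Q\rangle_*$. We have $Q_{il}-\mathbb 1_{i=l}\beta_i\prec K^{-1/2}\eta^{-5/4}$, and $K^{-1/2}\eta_*^{-1/4}\le\eta_*^{1/2}$. Using (19) on the omitted arc, we get
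$$F_{il}=\mathbb 1_{i=l}\,p_i+O_\prec(\eta_*^{1/2}).$$

Next integrate (27). The region $|z-z'|\ge\eta_*$ contributes an error $O_\prec(K^{-1/2}\eta_*^{-1/4})$. The region $|z-z'|<\eta_*$ contributes $O_\prec(\eta_*\langle\eta^{-3/2}\rangle_*)$. By (20) and (21), the omitted arcs contribute $O(\eta_*^{1/2}\log K)$ to $\langle\!\langle M_i\rangle\!\rangle$. Hence
$$(FDF)_{il}=\mathbb 1_{i=l}\langle\!\langle M_i\rangle\!\rangle+O_\prec(\eta_*^{1/2}).$$

Write $\Delta=P-F=\sum_kh_kf_kf_k^H$, where $h_k=\mathbb 1_{k>r}-\langle z/(z-\hat\lambda_k)\rangle_*$. These numbers are real, and they are bounded by (22). If $|\hat\lambda_k-x_*|>\eta_*$, Proposition 6 and Cauchy's formula show that $h_k$ is the contribution of the omitted arc. Therefore, for all $k$,
$$|h_k|\lesssim\frac{\eta_*}{|\hat\lambda_k-x_*|+\eta_*}\lesssim\eta_*\Big\langle\frac{1+\hat\lambda_k}{|\hat\lambda_k-z|^2}\Big\rangle_*.$$
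Let $z_*$ be an endpoint of $\Gamma_*$. By (23), (24) and Cauchy–Schwarz, for every vector $w$,
$$\|\Delta e_i\|\lesssim\eta_*\|Q(z_*)e_i\|\prec\eta_*^{1/4},\qquad|e_i^H\Delta w|\lesssim\eta_*\big\langle\|Qe_i\|\,\|Qw\|\big\rangle_*.$$
With (25), these show that $(\Delta D\Delta)_{il}$ and $\Delta_{il}$ are $O_\prec(\eta_*^{1/2})$.

Averaging (28) over $z'$ gives $\|QDFe_l\|\prec\sqrt{v/\eta}\,\eta_*^{-1/2}$. Taking $w=DFe_l$, we obtain
$$(\Delta DF)_{il}\prec\eta_*^{1/2}\langle1/\eta\rangle_*\prec\eta_*^{1/2}.$$
The same holds for $FD\Delta$ by taking adjoints. Since $\tau$ is arbitrary, we have proved
$$P_{il}=\mathbb 1_{i=l}\,p_i+O_\prec(K^{-1/3}),\tag{29}$$
$$(PDP)_{il}=\mathbb 1_{i=l}\Big(p_i^2D_{ii}+\sum_jS_{ij}D_{jj}\Big)+O_\prec(K^{-1/3}).\tag{30}$$

### G. Convergence of the structured QF

After whitening and normalizing, we must estimate $s^HPw$ and $s^HPBPw$ for unit vectors $s,w$ and $\|B\|\le1$. Let $D$ be the diagonal part of $B$. Split $P=P^d+P^o$ into its diagonal and off-diagonal parts. By (29) and (30),
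$$(P^oDP^o)_{il}=\mathbb 1_{i=l}\sum_jS_{ij}B_{jj}+O_\prec(K^{-1/3}).\tag{31}$$

Let $\Phi=\operatorname{diag}(\phi_i)$ have iid uniform phases, independent of the data. Since $\Phi$ commutes with $R$, the matrix $P^d+\Phi P^o\Phi^H$ has the law of $P$, and we may use it in place of $P$. Condition on data for which $\|P\|\lesssim1$ and the errors in (29) and (31) are at most $\epsilon_K=K^{-1/3+\varepsilon}$. All $L^2$ norms below refer to the phases.

The monomials $\phi_i\bar\phi_j$, $i\ne j$, are orthonormal. So $s^H\Phi P^o\Phi^Hw$ has $L^2$ norm at most $\epsilon_K$. For the same reason, the two terms of the structured QF that contain one factor $P^o$ are $O(\epsilon_K)$ in $L^2$. The term with no such factor is $s^H\operatorname{diag}(p_i)B\operatorname{diag}(p_i)w+O(\epsilon_K)$.

The remaining term is
$$\sum_{i\ne j,\ k\ne l}\bar s_iP_{ij}B_{jk}P_{kl}w_l\;\phi_i\bar\phi_j\phi_k\bar\phi_l.$$
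We split it into three parts.

1. *Terms with $j=k$.* By (31) and orthonormality, they sum to $\sum_i\bar s_iw_i\sum_jS_{ij}B_{jj}$, up to $O(\epsilon_K)$ in $L^2$.

2. *Terms with $j\ne k$ and $i=l$.* For fixed $i$, the sum over $j,k$ has squared norm at most $|s_iw_i|^2\epsilon_K^2\sum_{j,k}|P_{ij}|^2|B_{jk}|^2\lesssim|s_iw_i|^2\epsilon_K^2$. Since $\sum_i|s_iw_i|\le1$, the total is $O(\epsilon_K)$.

3. *Terms with $j\ne k$ and $i\ne l$.* The sets $\{i,k\}$ and $\{j,l\}$ are disjoint, so each monomial occurs at most four times. The squared norm is at most $4\epsilon_K^2\sum|s_i|^2|P_{ij}|^2|B_{jk}|^2|w_l|^2\lesssim\epsilon_K^2$.

Thus the errors in (9) and (10) are $O(\epsilon_K)$ in $L^2$. They are polynomials of degree at most four in the phases and their conjugates. For such polynomials, hypercontractivity on the torus [26] bounds the $L^k$ norm by $(k-1)^2$ times the $L^2$ norm, for $k\ge2$. Markov's inequality completes the proof of Proposition 1. ∎

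### H. Proof of Proposition 3

Let $\ell_1\ge\dots\ge\ell_K$ be the eigenvalues of the white matrix $H^{(1)}$. In its eigenbasis, the squared moduli of the coordinates of $y_1$ are $E_j/K$, where the $E_j$ are iid standard exponentials independent of $H^{(1)}$. Set
$$\Sigma_l(x)=\frac1K\sum_{j\ge2}\frac{E_j}{(x-\ell_j)^l},\qquad w=|u_1^H\hat u_1|^2,\qquad h=\hat\lambda_1-\ell_1>0.$$
The largest pole of Schur's formula for $Q_{11}$ and its residue give
$$\frac{E_1}{Kh}=t_1-\Sigma_1(\hat\lambda_1),\qquad\frac1w=\lambda_1\hat\lambda_1\Big(\frac{E_1}{Kh^2}+\Sigma_2(\hat\lambda_1)\Big).\tag{32}$$

The variable $K^{2/3}(\ell_1-\ell_2)$ converges in law to an a.s. positive limit [27]. Combining this with (F2), for every $\varepsilon'>0$ and with probability tending to one,
$$\ell_1-\ell_j\ge K^{-\varepsilon'}(j/K)^{2/3}\qquad\text{for all }j\ge2.$$
It follows that $\Sigma_2(\ell_1)\le K^{1/3+C\varepsilon'}$.

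In $\Sigma_1(\ell_1)$, first replace $E_j$ by 1, using Chebyshev's inequality. Then replace $\ell_1-\ell_j$ by $\gamma_0-\gamma_j$, using (F2) and $\gamma_j=0$ for $j>K/4$. Finally replace the sum by an integral. Each step costs at most $K^{-1/3+C\varepsilon'}$. For the ratio $1/4$, the edge is $\gamma_0=9/4$ and the integral equals $2/3$.

Choose $C\varepsilon'<\varepsilon/2$ and let $d=K^{-1/3+\varepsilon}$. Uniformly on $[\ell_1,\ell_1+K^{-2/3}]$, with probability tending to one,
$$t_1-\Sigma_1=d\,(1+o(1)),\qquad\Sigma_2=o(Kd^2).$$
The first equation in (32) has a unique positive root $h$, so $h\sim E_1/(Kd)$. Since $\lambda_1\hat\lambda_1\to27/8$, the second gives $Kd^2w\to8E/27$ in law.

Finally, $u_1^H\hat\Pi^\perp u_1=1-w$, and (2) gives $1-\hat\rho=w/(\lambda_1(1-w)+w)\sim2w/3$. ∎
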